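# A Complete Graphical Criterion for Closed-Form Identification of Vaccine Effectiveness under the Test-Negative Design

Claude

*Autonomous unpublished manuscript*

## Abstract

The test-negative design (TND) compares patients who test positive for a pathogen with similarly ill patients who test negative. Existing results give sufficient conditions for identifying marginal vaccine effectiveness (VE) in particular causal diagrams. We determine all diagrams that admit an identification formula. The diagram may be any acyclic graph with several doses, mediators and hidden variables, including hidden causes of case and control status. We assume no interference, and that the same variables are recorded in both groups with strictly positive distributions. We give a graphical criterion, checkable in polynomial time, and an algorithm that returns a formula when it holds. When it fails, even for variables with at most four levels, VE is not given by any rational function defined on all positive pairs of distributions. In particular, no do-calculus derivation exists. For two explicit classes of diagrams, though not for all, failure rules out identification of any kind. The criterion can hold when control exchangeability and unconfoundedness both fail. When it holds, a cross-fitted one-step estimator is asymptotically normal, provided the densities are bounded away from zero and infinity and are estimated faster than $n^{-1/4}$.

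## 1 Introduction

Much of the evidence on how vaccines perform after licensure comes from the test-negative design (Jackson and Nelson, 2013). Patients with a common set of symptoms are tested for the target pathogen. Those who test positive are cases, and the others are controls. Both groups are selected by illness and by the decision to seek care, so neither represents the population. The validity of the design has therefore long been debated with causal diagrams (Sullivan et al., 2016).

Schnitzer (2022) and Jiang, Talbot, Carazo and Schnitzer (2023) showed that the TND can identify a population risk ratio although it identifies neither risk. Jiang et al. also constructed an efficient, doubly robust estimator. Their argument needs one set of covariates that both removes confounding and makes control status independent of vaccination. The second condition is called control exchangeability. Liu et al. (2026) carry the argument over to other case-control designs. Other approaches allow hidden confounding at the price of assumptions that a diagram does not express, concerning negative controls (Li et al., 2024) or equal confounding of the two illnesses (Boyer et al., 2025). These results leave open a basic question: for which diagrams can VE be computed from a TND?

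General identification theory does not answer it. The problem is solved for a random sample (Tian and Pearl, 2002; Shpitser and Pearl, 2006; Huang and Valtorta, 2006) and for collections of unselected experiments (Lee et al., 2019; Kivva et al., 2022). For one selected sample there are results on odds ratios (Didelez et al., 2010; Bareinboim and Pearl, 2012), population effects (Bareinboim and Tian, 2015; Correa et al., 2019) and effects in the selected subpopulation (Abouei et al., 2024; Chen and Mooij, 2026). Tikka et al. (2021) handle several selection mechanisms by searching over do-calculus derivations, and list completeness as unknown.

The TND has two further features. Its outcome is itself a selection event, so the target is known at best up to a constant. Also, each of its two samples may be needed to correct the other.

Our main result, Theorem 1, is a necessary and sufficient graphical condition for a closed-form formula, valid for every diagram under positivity and no interference. Theorem 2 gives two classes of diagrams in which the condition is necessary for identification of any kind. The second class contains the diagram of Jiang et al.

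Section 2 describes the model. Section 3 presents the criterion, the algorithm and an estimator. Section 4 applies them to several TND studies, and Section 5 discusses limitations. Proofs are in the supplementary material.

## 2 Background and Problem Setting

### 2.1 Notation and target parameter

Let $O$ be the set of measured variables, and let $V\subseteq O$ be the vaccination variables. There may be one such variable or one per dose. Let $S_1$ indicate being a case and $S_0$ being a control. In the notation of Jiang et al., $S_1=Y$ and $S_0=\mathbb I(Y=0,H=1)$. Throughout, $k\in\{0,1\}$ and $O_k=O\cup\{S_k\}$.

A *diagram* is a graph on $O\cup\{S_0,S_1\}$ with directed and bidirected edges. It has no directed cycle, and $S_0$ and $S_1$ have no children. A *model* for the diagram has independent hidden variables $U$, and two vertices may share a hidden parent only if a bidirected edge joins them. Each $i\in O$ has a conditional distribution $f_i$ given its measured and hidden parents. The function $f_{S_k}$ is the probability that $S_k=1$ given the parents of $S_k$. Measured variables have finite state spaces, except in Section 3.3.

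Hidden parents common to $S_0$ and $S_1$ are always allowed. The edge $S_0\leftrightarrow S_1$ plays no role, and we omit it.

A set of vertices is *connected* if the bidirected edges inside it connect it. The *districts* of a set are its connected components. A *sink* of a set $B$ is a vertex of $B\cap O$ with no child in $B$. Every vertex counts as its own ancestor.

For $B\subseteq O_k$, define $Q[B]=\mathbb E_U\prod_{i\in B}f_i$, a function of the measured values $o$. The following rules of Tian and Pearl (2002) are immediate from this definition.

- **(Q1)** $Q[B]$ depends only on the variables in $B$ and their parents. It is the product of $Q[D]$ over the districts $D$ of $B$.
- **(Q2)** If $i$ is a sink of $B$, then $\sum_{o_i}Q[B]=Q[B\setminus\{i\}]$.

The TND reveals the two distributions
$$p_k(o)=\mathbb P(O=o\mid S_k=1)\ \propto\ Q[O_k](o),$$
which we assume are strictly positive. Let $A$ be the set of vertices with a directed path to $S_1$ that contains no vertex of $V$. Thus $S_1\in A$ and $A\cap V=\emptyset$. By (Q2), the probability of being a case when $V$ is set to $v$ is
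$$\psi_v=\sum_{o_{A\cap O}}Q[A]\big|_{V=v}.$$
The target parameters are the marginal risk ratios $\psi_{mRR}=\psi_v/\psi_{v_0}$, with $VE=1-\psi_{mRR}$.

Rescaling $f_{S_k}$ changes neither $p_k$ nor $\psi_{mRR}$. Hence the proportion of cases in the sample carries no information about VE. We can also always arrange $f_{S_0}+f_{S_1}\le1$, so that cases and controls can be taken to be disjoint.

### 2.2 Identification and closed-form identification

VE is *identified* if any two models with the same $(p_0,p_1)$ have the same ratios $\psi_v/\psi_{v_0}$.

A *closed-form formula* for $\psi_v/\psi_{v_0}$ is a ratio of real polynomials in the cell probabilities of $p_0$ and $p_1$. It must equal $\psi_v/\psi_{v_0}$ in every model with the given state spaces, and its denominator must be nonzero whenever all cells are positive. VE is *identified in closed form* if such a formula exists for all finite state spaces and all $v,v_0$.

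Every expression built from observed probabilities by sums, products and quotients is a ratio of this kind. This includes adjustment formulas, inverse probability weighting formulas and every output of the do-calculus.

## 3 Methodology

### 3.1 A complete criterion

The criterion uses two graphical objects. The first collects the variables whose influence on selection cannot be removed.

**Definition 1.** The *cores* $(T_0,T_1)$ are the largest pair of sets with $S_k\in T_k\subseteq O_k$ such that:

- **(C1)** $T_0$ and $T_1$ have no sinks;
- **(C2)** every vertex of the symmetric difference $T_0\triangle T_1$ is joined to $S_0$ or $S_1$ by a bidirected path inside $T_0\cup T_1$.

**Definition 2.** Let $E\subseteq O_k$ be connected. Its *hull* $F_k(E)$ is the largest connected set $F$ with $E\subseteq F\subseteq O_k$ whose sinks all lie in $E\cup T_k$.

Both objects exist, because their defining properties are preserved by unions. The hull adapts the hedge of Shpitser and Pearl (2006) and the s-Hedge of Abouei et al. (2024), with a core in place of the ancestors of the selection vertex.

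**Theorem 1 (Complete criterion).** *For any diagram, consider the conditions:*

- **(I)** *$V\cap T_1=\emptyset$;*
- **(II)** *for every district $E$ of $A$, there is a $k$ with $E\subseteq O_k$ and $F_k(E)=E$.*

*(a) The conditions can be checked in polynomial time. If both hold, Algorithm 1 returns a closed-form formula for every $\psi_v/\psi_{v_0}$.*

*(b) If either fails, some $\psi_v/\psi_{v_0}$ has no closed-form formula. This is already so when the vaccination variables are binary and the other measured variables have four levels.*

**Proof:** See Appendices A and B.

Condition (II) lets each district be learned from either sample, as in the criterion of Lee et al. (2019) for several experiments. The interaction between the samples enters through the cores.

Completeness theorems are usually proved by exhibiting two models that produce the same data. That method cannot prove part (b), for the following reason.

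**Remark 1.** Take the diagram with $V\to S_1$, $V\leftrightarrow X_1\leftrightarrow X_2\leftrightarrow S_0$, and $X_j\to C_j$, $C_j\to S_0$, $C_j\to S_1$ for $j=1,2$. Condition (I) fails, so there is no closed-form formula. VE is nevertheless identified (Appendix C.3).

Instead, we show that a formula valid for all models remains valid when some mechanisms are given signed and arbitrarily large values. Condition (C2) makes it possible to do this while both observed distributions stay positive. A contradiction is then obtained in the limit.

In the following classes the two notions of identification agree. We say that *cases share the causes of controls* if $i\to S_0$ implies $i\to S_1$, and $i\leftrightarrow S_0$ implies $i\leftrightarrow S_1$. This asks only that the edges be allowed. The strengths of the effects may differ.

**Theorem 2 (Identification of any kind).** *In each of the following classes, VE is identified if and only if (I) and (II) hold.*

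*(a) Each of $T_0$ and $T_1$ is connected. This holds in particular if cases share the causes of controls and every measured ancestor of $S_0$ has a bidirected edge to $S_0$.*

*(b) Cases share the causes of controls, $V$ is a single variable, and every ancestor of $S_1$ other than $V$ lies in $A$.*

*In class (b), conditions (I) and (II) together are equivalent to:*

$(\star)$ *$V$ is not an ancestor of $S_0$, and no bidirected path inside $A\cup V$ joins $V$ to one of its children.*

**Proof:** See Appendix C.

The second half of $(\star)$ is the condition of Tian and Pearl (2002) for a fully observed cohort. In class (b), therefore, test-negative sampling adds just one requirement: the vaccine must not affect the control illness. Control exchangeability is not required.

### 3.2 The identification algorithm

Step 1 below removes variables from both samples together. A removal either sums a variable out or divides by a propensity score. Such divisions are the fixing operations of Richardson et al. (2023). Here each score is computed in one sample and applied to both.

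**Algorithm 1: Identification of VE under the TND**

**Step 1 (cores).** Set $B=O$ and $q_k=p_k$. While possible, choose $i\in B$ of one of the following types, update $q_0$ and $q_1$, and delete $i$ from $B$.

- *Type 1.* The vertex $i$ has no child in $B\cup\{S_0,S_1\}$. Sum both functions over $o_i$.
- *Type 2.* Let $N$ be the set of proper descendants of $i$ within $B$. The district of $i$ in $B$ is disjoint from $N$ and has no bidirected edge to $S_0$ or $S_1$. For some $k$, $i$ is not an ancestor of $S_k$ within $B\cup\{S_k\}$. Divide both functions by
$$\pi_i=\sum_{o_N}q_k\Big/\sum_{o_i,o_N}q_k .$$

Then, for each $k$ separately, sum out of $q_k$ the non-ancestors of $S_k$ within $B\cup\{S_k\}$, children first. Record the successive sets of remaining vertices, $O_k=L_k^0\supset\dots\supset L_k^{m_k}$, and the corresponding functions $q_k^0,\dots,q_k^{m_k}$. The last set is $T_k$. Stop if (I) fails.

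**Step 2 (hulls).** For each district $E$ of $A$ and each $k$ with $E\subseteq O_k$, set $D=O_k$ and $g^l=q_k^l/q_k^{m_k}$ for $0\le l\le m_k$. Apply the following moves until neither changes $D$.

- Delete from $D$ a sink $i\notin E\cup T_k$. Sum over $o_i$ every $g^l$ with $i\in L_k^l$.
- Replace $D$ by its district $D'$ containing $E$. Replace each $g^l$ by the product of $g^h/g^{h+1}$ over those $l\le h<m_k$ with $L_k^h\setminus L_k^{h+1}\subseteq D'$.

The final set is $F_k(E)$. If it equals $E$, put $g_E=g^0$. Stop if (II) fails.

**Step 3 (formula).** Return
$$\psi_v\ \propto\ \sum_{o_{A\cap O}}q_1^{m_1}\prod_Eg_E\,\Big|_{V=v},\tag{1}$$
averaging over any other variables that appear.

### 3.3 Estimation and inference

We now allow variables outside $V$ to be continuous. Give each variable a reference probability measure, uniform for $V$, and let $\nu$ be the product measure. Suppose all the $f_i$, now densities for $i\in O$, are bounded away from zero and infinity. The proof of Theorem 1(a) applies with integrals in place of sums.

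Let $\Theta(p)$ be the ratio of (1) at $v$ and $v_0$, as a function of $p=(p_0,p_1)$. Let $\varphi_k(\cdot\,;p)$ be its $L_2(\nu)$ gradient with respect to $p_k$. The gradient is computed by applying the chain rule backwards through Algorithm 1.

Take independent random samples of $n_0$ controls and $n_1$ cases, and put $n=n_0+n_1$. Split each sample into a fixed number of equal folds. For each fold, estimate $p$ by $\hat p$ from the other folds and compute
$$\Theta(\hat p)+\mathbb P_{0,\mathrm{fold}}\,\varphi_0(\cdot\,;\hat p)+\mathbb P_{1,\mathrm{fold}}\,\varphi_1(\cdot\,;\hat p),$$
where $\mathbb P_{k,\mathrm{fold}}$ is the average over group $k$ in that fold. Let $\hat\psi_{mRR}$ be the mean of these quantities.

**Corollary 1 ($\sqrt n$-consistency and asymptotic normality).** *Assume (I), (II) and $n_k/n\to\alpha_k\in(0,1)$. Suppose the estimated densities take values in a fixed compact subset of $(0,\infty)$ and $\|\hat p_k-p_k\|_{L_2(\nu)}=o_{\mathbb P}(n^{-1/4})$. Then*
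$$\sqrt n\,(\hat\psi_{mRR}-\psi_{mRR})\leadsto\mathcal N\Big(0,\ \sum_k\operatorname{var}_{p_k}\{\varphi_k(O;p)\}/\alpha_k\Big).$$

**Proof:** See Appendix D.

The construction is standard double machine learning (Chernozhukov et al., 2018). Jung et al. (2021) and Luedtke (2024) likewise differentiate formulas step by step. We do not claim efficiency, since a diagram may constrain $p$.

## 4 Applications to Test-Negative Studies

In each example a baseline covariate vector $C$ is a parent of every other vertex. We write $\mathbb E_1$ for expectation among cases.

**The standard diagram.** Let the only further edge be $V\to S_1$. The cores are $T_k=\{C,S_k\}$, and (1) is the weighting formula of Schnitzer (2022):
$$\psi_v\propto\mathbb E_1\big[\mathbb I(V=v)/p_0(V\mid C)\big].$$

**Unmeasured healthcare seeking.** Let $V\leftrightarrow S_0$ and $V\leftrightarrow S_1$, so that control exchangeability and unconfoundedness both fail. Suppose the vaccine acts entirely through an immune marker $M$ that is measured before infection and has no hidden causes in common with other vertices: $V\to M\to S_1$. The criterion holds, and
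$$\psi_v\propto\mathbb E_1\big[p_0(M\mid v,C)/p_0(M\mid V,C)\big].$$
This is a TND counterpart of the front-door formula (Pearl, 1995).

**An effect of the vaccine on the control illness.** Let $V\to S_1$ and $V\to Z\to S_0$. Step 1 first uses the cases to remove $Z$, and then uses the corrected controls to remove $V$. The result is
$$\psi_v\propto\mathbb E_1\big[\mathbb I(V=v)/\pi(V\mid C)\big],\qquad \pi(v\mid c)\propto\frac{p_0(v,z\mid c)}{p_1(z\mid v,c)}\quad\text{for any fixed }z.$$

**Correlated influenza vaccination.** Let $V\to S_1$, and let $Z$ be influenza vaccination, with $Z\to S_0$ and $V\leftrightarrow Z\leftrightarrow S_1$. Unconfoundedness holds given $C$, and control exchangeability holds given $(C,Z)$. The cores are $\{C,Z,S_0\}$ and $\{C,V,S_1\}$, so (I) fails. No closed-form formula can combine the two assumptions.

**Booster schedules.** Let $V=\{V_1,V_2\}$ and $V_1\to Z\to V_2$, with all three pointing into $S_1$. If $Z$ is not a parent of $S_0$, the criterion holds. If it is, then $V_1\in T_1$ and the criterion fails, although there is no hidden confounding. The effect of $V_2$ alone remains identified.

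## 5 Conclusion and Discussion

Theorem 1 reduces the search for a TND identification formula to a graphical test. When the test succeeds, it supplies a formula and a one-step estimator. When it fails, no choice of adjustment set or weights, and no do-calculus derivation, will produce one.

The results have several limits. Outside the classes of Theorem 2, failure excludes closed-form formulas only, and Remark 1 shows that this distinction is real. Assumptions beyond the diagram, such as equal confounding, can restore identification. We assume no interference and a single control group. If co-infection is common, the causes of the target infection also affect control status, and the diagram must include those edges. Several control groups, and efficiency bounds under the constraints of a general diagram, remain to be studied.

## Bibliography

- Abouei, A. M., Mokhtarian, E., Kiyavash, N. and Grossglauser, M. (2024). Causal effect identification in a sub-population with latent variables. *NeurIPS*.
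- Bareinboim, E. and Pearl, J. (2012). Controlling selection bias in causal inference. *AISTATS*.
- Bareinboim, E. and Tian, J. (2015). Recovering causal effects from selection bias. *AAAI*.
- Boyer, C. B., Li, K. Q., Shi, X. and Tchetgen Tchetgen, E. J. (2025). Identification and estimation of vaccine effectiveness in the test-negative design under equi-confounding. Preprint.
- Chen, L. and Mooij, J. M. (2026). Complete causal identification from ancestral graphs under selection bias. arXiv:2603.26301.
- Chernozhukov, V. et al. (2018). Double/debiased machine learning for treatment and structural parameters. *Econometrics Journal* 21.
- Correa, J. D., Tian, J. and Bareinboim, E. (2019). Identification of causal effects in the presence of selection bias. *AAAI*.
- Didelez, V., Kreiner, S. and Keiding, N. (2010). Graphical models for inference under outcome-dependent sampling. *Statistical Science* 25.
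- Evans, R. J. (2018). Margins of discrete Bayesian networks. *Annals of Statistics* 46.
- Huang, Y. and Valtorta, M. (2006). Pearl's calculus of intervention is complete. *UAI*.
- Jackson, M. L. and Nelson, J. C. (2013). The test-negative design for estimating influenza vaccine effectiveness. *Vaccine* 31.
- Jiang, C., Talbot, D., Carazo, S. and Schnitzer, M. E. (2023). A double machine learning approach for the evaluation of COVID-19 vaccine effectiveness under the test-negative design: analysis of Québec administrative data. arXiv:2310.04578.
- Jung, Y., Tian, J. and Bareinboim, E. (2021). Estimating identifiable causal effects through double machine learning. *AAAI*.
- Kivva, Y., Mokhtarian, E., Etesami, J. and Kiyavash, N. (2022). Revisiting the general identifiability problem. *UAI*.
- Lee, S., Correa, J. D. and Bareinboim, E. (2019). General identifiability with arbitrary surrogate experiments. *UAI*.
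- Li, K. Q., Shi, X., Miao, W. and Tchetgen Tchetgen, E. J. (2024). Double negative control inference in test-negative design studies of vaccine effectiveness. *JASA* 119.
- Liu, Y. et al. (2026). Causal inference via propensity scores for case-control studies. arXiv:2608.20080.
- Luedtke, A. (2024). Simplifying debiased inference via automatic differentiation and probabilistic programming. Preprint.
- Pearl, J. (1995). Causal diagrams for empirical research. *Biometrika* 82.
- Richardson, T. S., Evans, R. J., Robins, J. M. and Shpitser, I. (2023). Nested Markov properties for acyclic directed mixed graphs. *Annals of Statistics* 51.
- Schnitzer, M. E. (2022). Estimands and estimation of COVID-19 vaccine effectiveness under the test-negative design: connections to causal inference. *Epidemiology* 33.
- Shpitser, I. and Pearl, J. (2006). Identification of joint interventional distributions in recursive semi-Markovian causal models. *AAAI*.
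- Strassen, V. (1987). Relative bilinear complexity and matrix multiplication. *Journal für die reine und angewandte Mathematik* 375/376.
- Sullivan, S. G., Tchetgen Tchetgen, E. J. and Cowling, B. J. (2016). Theoretical basis of the test-negative study design for assessment of influenza vaccine effectiveness. *American Journal of Epidemiology* 184.
- Tian, J. and Pearl, J. (2002). A general identification condition for causal effects. *AAAI*.
- Tikka, S., Hyttinen, A. and Karvanen, J. (2021). Causal effect identification from multiple incomplete data sources: a general search-based approach. *Journal of Statistical Software* 99(5).

---

# Supplementary Material

## A Proof of Theorem 1(a)

### A.1 Closed sets

Call a connected set $F\subseteq O_k$ *$k$-closed* if no bidirected edge joins it to $T_k\setminus F$. Call it *shared* if it is both $0$-closed and $1$-closed. A shared set lies in $O$.

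Every hull $F_k(E)$ is $k$-closed, by maximality. Every district of a set $W$ with $T_k\subseteq W\subseteq O_k$ is also $k$-closed. Under (I) we have $T_1\subseteq A$ by (C1), so the districts of $A$ are $1$-closed.

**Lemma 1.** *(i) Every parent of a vertex of $T_0\cap T_1$ lies in $T_0\cap T_1$. (ii) If $F$ is shared, then $F\cap T_0=F\cap T_1$, and every $k$-closed subset of $F$ is shared.*

**Proof.** (i) Adding such a parent to both cores preserves (C1) and (C2).

(ii) Suppose $F$ contains a vertex of $T_0\triangle T_1$. The path given by (C2) ends outside $O$, so it leaves $F$ along an edge to a vertex of $T_0\cup T_1$. This contradicts closedness.

Now let $F'\subseteq F$ be $k$-closed. A bidirected neighbour of $F'$ in $T_{1-k}$ lies in $F$, hence in $T_k$, hence in $F'$. ∎

### A.2 Step 1

Write $p_k=c_kQ[O_k]$. We claim that $q_k=c_kQ[B\cup\{S_k\}]$ throughout the loop. For Type 1 this is (Q2).

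For Type 2, let $D$ be the district of $i$ in $B$. No vertex of $N\cup\{i\}$ is an ancestor of $S_k$ within $B\cup\{S_k\}$. So (Q2) applies to the vertices of $N$, children first, and then to $i$. The set $D$ is a district of $(B\setminus N)\cup\{S_k\}$, so (Q1) gives
$$\pi_i=Q[D]/Q[D\setminus\{i\}].$$
The set $D$ is also a district of both $B\cup\{S_0\}$ and $B\cup\{S_1\}$. Division by $\pi_i$ therefore preserves the claim for both samples.

Let $B_k$ be the set of ancestors of $S_k$ within $B\cup\{S_k\}$. As long as no core vertex has been deleted, (C1) gives $T_k\subseteq B_k$. A core vertex is then not of Type 1. A core vertex of $B$ outside some $B_k$ lies in $T_0\triangle T_1$. By (C2) its district in $B$ has an edge to $S_0$ or $S_1$, so it is not of Type 2. Hence no core vertex is ever deleted in the loop.

When the loop ends, $B\subseteq B_0\cup B_1$, since no vertex is of Type 1. The pair $(B_0,B_1)$ satisfies (C1). Suppose it violates (C2). Then some district $D$ of $B$ has no edge to $S_0$ or $S_1$, and $D\setminus B_k\ne\emptyset$ for some $k$. Take the last vertex of $D\setminus B_k$ in a topological order. Its proper descendants within $B$ lie outside $B_k$, hence outside $D$. It is therefore of Type 2, a contradiction.

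By maximality, $B_k=T_k$. The remaining summations are covered by (Q2). Thus $L_k^{m_k}=T_k$ and $q_k^l=c_kQ[L_k^l]$ for all $l$.

### A.3 Steps 2 and 3

For $D\subseteq O_k$ put $K_k[D]=Q[D]/Q[D\cap T_k]$. We claim that $g^l=K_k[D\cap L_k^l]$ throughout Step 2. This holds initially.

Suppose a sink $i\notin T_k$ is deleted. The denominator $Q[D\cap T_k]$ does not involve $o_i$, so (Q2) preserves the claim.

Suppose $D$ is replaced by a district $D'$. By (Q1),
$$g^l=K_k[D'\cap L_k^l]\ K_k[(D\setminus D')\cap L_k^l].$$
Both factors equal $1$ at $l=m_k$. From $l$ to $l+1$, only a factor containing the removed vertex can change. So the product prescribed in Step 2 telescopes to the first factor, and the claim is preserved.

Neither move removes a vertex of $F_k(E)$, and the final set has the defining property of the hull. So the final set is $F_k(E)$, and $g^0=K_k[F_k(E)]$.

Assume (I) and (II). If $g_E$ comes from $k=0$, then $E$ is shared, and Lemma 1 gives $K_0[E]=K_1[E]$. So $g_E=K_1[E]$ in all cases. Since $T_1\subseteq A$, (Q1) gives
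$$q_1^{m_1}\prod_Eg_E=c_1Q[T_1]\prod_E\frac{Q[E]}{Q[E\cap T_1]}=c_1Q[A].$$
This proves (1). Every move deletes a vertex, and the graphical tests are reachability computations. So the conditions are checked, and the list of operations is produced, in polynomial time. ∎

## B Proof of Theorem 1(b)

### B.1 A family of models

First let $o_i\in\{-1,1\}$ for $i\in O$, and use the convention $o_{S_k}=1$.

A *weight system* $w$ assigns a function $w(F)$ to each nonempty connected subset $F$ of $O_0$ or $O_1$. This function depends only on the variables in $F$ and their parents, and is odd in each sink of $F$. Weight systems form a finite-dimensional vector space. For any $W\subseteq O_k$, let $w(W)$ be the product of $w(F)$ over the districts of $W$, with $w(\emptyset)=1$.

The next lemma uses a spanning-tree construction of the kind used by Evans (2018).

**Lemma 2.** *For every weight system $w$ in a neighbourhood of zero, there is a model with positive mechanisms such that*
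$$Q[B]=2^{-|B|}\sum_{W\subseteq B}w(W)\qquad\text{for all }B\subseteq O_k\text{ and both }k.$$

**Proof.** We take $f_i=(1+a_i)/2$, where $a_i$ depends on $o_i$ and the measured and hidden parents of $i$, and is odd in $o_i$ for $i\in O$. For any such functions, $\bar w(W)=\mathbb E_U\prod_{i\in W}a_i$ factorizes over districts and defines a weight system. It suffices to arrange $\bar w=w$ with all $|a_i|<1$.

Start from $a_i=0$ and treat the connected sets $F$ in order of increasing size. Expand $w(F)-\bar w(F)$ into monomials $c\prod_{j\in I}o_j$. Each $I$ contains the sinks of $F$, so every vertex of $I\triangle(F\cap O)$ has a child in $F$. We can therefore write the monomial as $\prod_{i\in F}h_i$, where $h_i$ is $\pm|c|^{1/|F|}o_i$ times a monomial in the parents of $i$.

For each monomial, place new independent uniform signs $\xi_t$ on the edges $t$ of a bidirected spanning tree of $F$. Add $h_i\prod_{t\ni i}\xi_t$ to $a_i$ for $i\in F$.

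A product containing some of these new terms has nonzero expectation only if it contains the new term of every $i\in F$. So $\bar w(F)$ gains exactly the required monomial, and $\bar w(F')$ is unchanged unless $F'\supseteq F$. At the end, $\bar w=w$. By induction over the finitely many steps, $a_i\to0$ uniformly as $w\to0$. ∎

Next give each $i\in O\setminus V$ a second sign $\tilde o_i$, so that it has four levels. We use the second signs in one of two ways.

*Plain version.* They are independent and uniform. Put $\rho=1$.

*Transmitting version.* Fix a nonempty $J\subseteq A\cap O$ and a vertex $i_*\in V$ with a child in $A$. Put $\sigma=\prod_{i\in J}o_i$ and $\tilde o_{i_*}=o_{i_*}$. Choose a child $d(j)\in A$ of each $j\in(A\cap O)\cup\{i_*\}$. With $\tilde o_{S_1}=1$, multiply $f_i$, for each $i\in A$, by
$$\tfrac12\Big(1+\tfrac12\,\tilde o_i\,o_i^{\mathbb I(i\in J)}\prod_{j:\,d(j)=i}\tilde o_j\Big).$$
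For $i\in O$ this factor is a conditional distribution of $\tilde o_i$. The other second signs are uniform.

Expand the product of these factors and sum over the second signs of $A\cap O$. The edges $j\to d(j)$ form a tree, so only the empty and the full term survive. The sum is therefore proportional to
$$\rho=1+\gamma\,\sigma\,o_{i_*},\qquad\gamma=2^{-|A|}.$$

In either version, $p_0$, $p_1$ and $(\psi_v)_v$ are proportional to
$$P_k=r_k\sum_{W\subseteq O_k}w(W),\qquad \Psi_v=\Big\langle\rho\sum_{W\subseteq A}w(W)\Big\rangle_v.\tag{2}$$
Here $r_k$ is a positive function that does not depend on $w$, and is constant in the plain version. The bracket sets $V=v$ and averages uniformly over the first signs of $A\cap O$.

### B.2 Passing to a limit

The following lemma is where (C2) is used to handle both samples at once.

**Lemma 3.** *There is a function $e$, from the subsets of $O_0$ and of $O_1$ to the nonnegative integers, such that:*

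*(i) $e(W)-e(\emptyset)$ is additive over the districts of $W$;*

*(ii) if $S_k\in W\subseteq O_k$, then $e(W)=0$ if and only if $T_k\subseteq W$.*

**Proof.** Given $W$, say that a vertex $i$ *signals* $k$ if $i\in T_{1-k}\setminus W$, or if $i=S_k\in W$. Let $e(W)$ count the bidirected paths whose first vertex signals $0$, whose last vertex signals $1$, and whose interior vertices lie in $W$. Paths have distinct vertices, and a single vertex counts as a path.

For fixed $i$ and $k$, the indicator that $i$ signals $k$ is an affine function of $\mathbb I(i\in W)$. So the contribution of a fixed path is a constant plus a linear combination of indicators $\mathbb I(P\subseteq W)$, where $P$ is a nonempty subpath. A subpath contained in $W$ lies in exactly one district of $W$. This proves (i).

Let $S_k\in W\subseteq O_k$. If $T_k\subseteq W$, no vertex signals $1-k$, so $e(W)=0$.

Otherwise take $i\in T_k\setminus W$, which signals $1-k$. If $i\in T_{1-k}$, it also signals $k$, so $e(W)\ge1$. If not, (C2) gives a path inside $T_0\cup T_1$ from $i$ to $S_0$ or $S_1$. Both of these vertices signal $k$.

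On this path take the last vertex that signals $1-k$, and then the first vertex at or after it that signals $k$. The vertices strictly between them signal nothing. They are core vertices, so they lie in $W$. This subpath, suitably oriented, is counted by $e(W)$. ∎

Now suppose every ratio has a closed-form formula for the state spaces of Section B.1. Write the formula for the pair $v,v_0$ as $R=\mathcal N/\mathcal D$. By substituting normalized arrays and clearing denominators, we may take $\mathcal N$ and $\mathcal D$ homogeneous of equal degree in each of their two arguments. Then $\mathcal D$ is nonzero on positive arrays, and $R$ is continuous there.

By Lemma 2, the quantities in (2) satisfy
$$\mathcal N(P_0,P_1)\,\Psi_{v_0}=\mathcal D(P_0,P_1)\,\Psi_v\tag{3}$$
for all small $w$. Both sides are polynomials in $w$. Hence (3) holds for every weight system, whether or not it comes from a model.

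We now rescale the weights, in the manner of monomial degenerations of tensors (Strassen, 1987). For $\lambda,\kappa>0$, Lemma 3(i) shows that
$$W\mapsto\lambda^{e(W)-e(\emptyset)}\,\kappa^{\mathbb I(W\not\subseteq O)}\,w(W)$$
factorizes over districts, so it is again a weight system. Insert it in (2). Multiply $P_0$, $P_1$ and $\Psi$ by $\lambda^{e(\emptyset)}/\kappa$, which preserves (3), and let $\kappa\to\infty$. We find that (3) holds for
$$P_k^\lambda=r_k\sum_{S_k\in W\subseteq O_k}\lambda^{e(W)}w(W),\qquad \Psi_v^\lambda=\Big\langle\rho\sum_{S_1\in W\subseteq A}\lambda^{e(W)}w(W)\Big\rangle_v.\tag{4}$$
Let $P_k^0$ and $\Psi_v^0$ be the limits as $\lambda\to0$. They also satisfy (3). By Lemma 3(ii), they retain exactly the terms with $W\supseteq T_k$ and $W\supseteq T_1$, respectively.

Finally we choose monomials adapted to the cores. For $i\in T_k\cap O$, pick a child $b_k(i)\in T_k$. If $i$ has a child in $T_0\cap T_1$, then $i\in T_0\cap T_1$ by Lemma 1, and we choose $b_0(i)=b_1(i)$. Define
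$$\chi_j=o_j\prod_{i:\ b_0(i)=j\text{ or }b_1(i)=j}o_i,\qquad\chi_W=\prod_{j\in W}\chi_j .$$
If $j\in T_k$ and $b_{1-k}(i)=j$, then $j\in T_0\cap T_1$, so $b_k(i)=j$ as well. Hence, for $W\subseteq T_k$,
$$\chi_W=\prod_{i\in T_k\cap O}o_i^{\,\mathbb I(i\in W)+\mathbb I(b_k(i)\in W)}.\tag{5}$$
In particular $\chi_{T_k}=1$. For any $W$, the monomial $\chi_W$ involves only $W$ and its parents, and is odd in every sink of $W$.

### B.3 Failure of condition (I)

Use the plain version and the weight system $w(W)=\eta^{|W|}\chi_W$, with $0<\eta<1$. Then
$$P_k^0\propto\prod_{i\in O\setminus T_k}(1+\eta\chi_i)>0.$$

Let $W^*$ consist of the vertices of $T_1$ whose $b_1$-path to $S_1$ contains no vertex of $V$. Then $S_1\in W^*\subseteq A$. By (5), $\chi_{W^*}$ is the product of $o_i$ over those $i\in V\cap T_1$ with $b_1(i)\in W^*$. This product is nonempty because $V\cap T_1\ne\emptyset$.

Consider any other $W$ with $S_1\in W\subseteq A$. We have $\chi_W=\chi_{W^*}\chi_{W\triangle W^*}$. This is odd in a sink of $W\triangle W^*\subseteq A\cap O$, so its average is zero.

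Thus $\Psi_v^\lambda$ is a positive multiple of $\chi_{W^*}(v)$. Choose $v$ and $v_0$ at which this monomial has opposite signs. For small $\lambda$ both $P_k^\lambda$ are positive, and (3) gives $R(P_0^\lambda,P_1^\lambda)=-1$.

Let $\lambda\to0$ and then $\eta\to0$. By continuity, $R=-1$ at the pair of uniform distributions. But the model with constant mechanisms produces that pair and has risk ratio $1$. This is a contradiction.

### B.4 Failure of condition (II)

Assume that (I) holds and that (II) fails at the district $E$. Write $F_k=F_k(E)$ whenever $E\subseteq O_k$. We need three facts.

1. *$F_k\not\subseteq A$.* Indeed $F_k$ is connected and strictly contains the district $E$ of $A$.

2. *Some $i_*\in V$ has a child in $A$.* A vertex of $F_1\setminus A$ has a directed path to $E\cup T_1\subseteq A$. The last vertex of this path outside $A$ has a child in $A$, so it lies in $V$.

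3. *$E\not\subseteq T_1$.* Suppose otherwise, so that all sinks of $F_1$ lie in $T_1$. If $F_1$ meets $T_0\triangle T_1$, then $(T_0,T_1\cup F_1)$ satisfies (C1) and (C2). If it does not, then $(T_0\cup F_1,T_1\cup F_1)$ does. In either case $F_1\subseteq T_1\subseteq A$, contradicting Fact 1.

Use the transmitting version with this $i_*$ and $J=E\setminus T_1$. Define a family $\mathcal F$ as follows.

- If $E$ is not shared, put $\mathcal F=\{F_1\}$. By Lemma 1, $F_1$ is not shared either.
- If $E$ is shared and some $F_k$ is shared, put $\mathcal F=\{F_k\}$ for one such $k$.
- If $E$ is shared and neither hull is, put $\mathcal F=\{F_0,F_1\}$.

In every case and for each $k$,
$$\#\{F\in\mathcal F: F\text{ is }k\text{-closed}\}=\mathbb I(E\text{ is }k\text{-closed}).\tag{6}$$

For a $k$-closed set $F$, put $\beta(F)=\chi_{F\cap T_k}$. By Lemma 1 this is unambiguous when $F$ is shared. Define
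$$w(F)=\begin{cases}\beta(F)&\text{if }F\text{ is a district of }T_0\text{ or of }T_1,\\ \epsilon\,\sigma\beta(F)&\text{if }F=E,\\ -\epsilon\,\sigma\beta(F)&\text{if }F\in\mathcal F,\\ 0&\text{otherwise.}\end{cases}$$

We check that this is a weight system. By Lemma 1, a $k$-closed district of $T_{1-k}$ is also a district of $T_k$. Take $F=F_k\in\mathcal F$, or $F=E$ with $k=1$. Then $J=E\setminus T_k$, because $k=0$ occurs only when $E$ is shared. So $F$ is $k$-closed and is not contained in $T_k$, and the cases above do not overlap.

Each sink of this $F$ lies in $J$ or in $T_k$. The factor $\sigma$ is odd in the former. The factor $\beta(F)$ is odd in the latter, and by (5) involves only variables of $T_k$. Hence $w(F)$ is odd in every sink. For the districts of the cores this is immediate.

Now let $T_k\subseteq W\subseteq O_k$ and $w(W)\ne0$. Every district of $W$ is $k$-closed, and at most one contains $E$. So either $W=T_k$, or $W=T_k\cup F$ for a $k$-closed $F\in\mathcal F\cup\{E\}$.

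Conversely, for such an $F$, the districts of $T_k\cup F$ are $F$ and the districts of $T_k$ disjoint from $F$. Their factors $\beta$ multiply to $\chi_{T_k}=1$. Hence $w(T_k)=1$, while $w(T_k\cup F)$ equals $\epsilon\sigma$ for $F=E$ and $-\epsilon\sigma$ for $F\in\mathcal F$.

By (6), the terms in $\epsilon$ cancel in both samples, so $P_k^0=r_k$. By Fact 1, no member of $\mathcal F$ contributes to $\Psi^0$. Since $J\neq\emptyset$,
$$\Psi_v^0=\big\langle(1+\gamma\sigma o_{i_*})(1+\epsilon\sigma)\big\rangle_v=1+\gamma\epsilon\,v_{i_*}.$$
Choose $v$ and $v_0$ with $i_*$-coordinates $1$ and $-1$. Then (3) gives
$$R(r_0,r_1)=\frac{1+\gamma\epsilon}{1-\gamma\epsilon}\qquad\text{for all }0<\epsilon<1.$$
The left side does not depend on $\epsilon$, a contradiction. ∎

## C Proofs of Theorem 2 and Remark 1

Sufficiency in Theorem 2 follows from Theorem 1. For necessity we use actual models, given by Lemma 2 and (2), with weights of order $\epsilon$.

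In each use of Lemma 2, the sets with nonzero weight intersect pairwise. Therefore
$$\sum_{W\subseteq B}w(W)=1+\sum_{F\subseteq B,\ F\text{ connected}}w(F).$$
We show that $p_0$ and $p_1$ do not depend on $\epsilon$, while some risk ratio does.

We first record a consequence of the assumption that cases share the causes of controls. Each parent of $S_0$ is then a parent of $S_1$, so it lies in both cores. By Lemma 1, $T_0$ is the set of ancestors of $S_0$, and $T_0\cap O\subseteq T_1$. A path in (C2) that ends at $S_0$ can be redirected to $S_1$. Thus
$$\text{every vertex of }T_1\setminus T_0\text{ is joined to }S_1\text{ by a bidirected path inside }T_1.\tag{7}$$
If also every measured ancestor of $S_0$ has a bidirected edge to $S_0$, it has one to $S_1$, and both cores are connected. This proves the second sentence of Theorem 2(a).

### C.1 Class (a)

Suppose (I) fails. Choose a parent $j\in T_1$ of $S_1$, and put $w(\{S_1\})=\epsilon o_j$ and $w(T_1)=-\epsilon o_j$. This is allowed because $T_1$ is connected and has no sinks. Then $P_k=r_k$. Since $T_1\not\subseteq A$, we have $\Psi_v=\langle\rho(1+\epsilon o_j)\rangle_v$.

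If $j\in V$, the plain version gives $\Psi_v=1+\epsilon v_j$. Otherwise use the transmitting version with $J=\{j\}$. Take $i_*$ to be the last vaccination vertex on a directed path from $V\cap T_1$ to $S_1$. This gives $\Psi_v=1+\gamma\epsilon v_{i_*}$.

Suppose next that (I) holds and (II) fails at $E$. Take $J$, $\sigma$, $i_*$ and $F_k$ from Section B.4. As $T_k$ is connected, a $k$-closed set either contains $T_k$ or is disjoint from it. It therefore has no sink in $T_k$. Moreover $J=E$ when $S_1\notin E$. So the sinks of $E$ and of its hulls all lie in $J$.

If $S_1\in E$, put $\mathcal F=\{F_1\}$. Otherwise put $\mathcal F=\{F_k\}$ if some $F_k\subseteq O$, and $\mathcal F=\{F_0,F_1\}$ if not. Set $w(E)=\epsilon\sigma$, and $w(F)=-\epsilon\sigma$ for $F\in\mathcal F$.

The number of members of $\mathcal F$ contained in $O_k$ is $\mathbb I(E\subseteq O_k)$, and none is contained in $A$. So $P_k=r_k$ and $\Psi_v=1+\gamma\epsilon v_{i_*}$. ∎

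### C.2 Class (b)

It suffices to show that $(\star)$ implies (I) and (II), and that identification implies $(\star)$.

Assume $(\star)$. If $V\in T_1$, it has a child in $T_1$, and neither vertex is an ancestor of $S_0$. By (7), they are joined inside $T_1\subseteq A\cup V$, contrary to $(\star)$. So (I) holds.

Each hull $F_1(E)$ consists of ancestors of $S_1$, so it lies in $A\cup V$. If it differs from $E$, it contains $V$ and hence a child of $V$. This again contradicts $(\star)$. So (II) holds.

Now suppose $(\star)$ fails because $V$ has a directed path to a parent $j$ of $S_0$, possibly $j=V$. Let the variables on this path form a positive binary Markov chain with $\mathbb E(o_j\mid V)$ nonconstant. Let the other variables be independent, and let both $f_{S_k}$ be constant. The risk ratio is $1$.

For a second model, multiply the joint distribution by $2+o_j$ and normalize. The path is still a Markov chain. Take $f_{S_k}\propto1/(2+o_j)$, which is allowed because $j$ is a parent of both $S_0$ and $S_1$. The distributions $p_k$ are unchanged, but $\psi_v\propto1/\mathbb E(2+o_j\mid V=v)$, with the expectation taken in the first model. This is not constant in $v$.

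Finally, suppose a bidirected path inside $A\cup V$ joins $V$ to a child. Let $E$ be the district of $A$ containing that child. Then $E\cup V$ is connected and its sinks lie in $E$. Put $w(E)=\epsilon\sigma$ and $w(E\cup V)=-\epsilon\sigma$.

If $E=\{S_1\}$, use $\sigma=o_V$ and the plain version. Otherwise use the transmitting version with $J=E\cap O$. In both cases $P_k=r_k$, while $\Psi_v$ equals $1+\epsilon v$ or $1+\gamma\epsilon v$. ∎

### C.3 Remark 1

The vertices $X_1,X_2,C_1,C_2$ lie in both cores. The path $V\leftrightarrow X_1\leftrightarrow X_2\leftrightarrow S_0$ then shows that $V\in T_1$, so (I) fails.

Take two models, one marked by primes, with the same $p_0$ and $p_1$. Fix $c=(c_1,c_2)$. Put $D=\{V,X_1,X_2\}$, $g_j(x_j)=f_{C_j}/f'_{C_j}$ and $h(v)=f_{S_1}/f'_{S_1}$. By (Q1),
$$Q'[D]/g_1\propto Q[D]\,g_2\,h,\qquad Q'[D\cup\{S_0\}]/g_1\propto Q[D\cup\{S_0\}]\,g_2 .$$

Sum both relations over $x_1$ and $x_2$. On the left, sum over $x_2$ first. This disconnects $S_0$, so the two left sides are proportional as functions of $v$. On the right, sum over $x_1$ first. This disconnects $V$ and leaves multiples of $Q[\{V\}]\,h$ and $Q[\{V\}]$.

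Hence $h$ does not depend on $v$, and is a function of $c$ alone. Equality of the case distributions now gives $\mathbb P'(O=o)\propto\mathbb P(O=o)\,h(c)$. So $\mathbb P'(c)f'_{S_1}(v,c)\propto\mathbb P(c)f_{S_1}(v,c)$. Summing over $c$ gives $\psi'_v\propto\psi_v$. ∎

## D Proof of Corollary 1

Let $p$ and $\bar p$ be pairs of densities with values in a fixed compact subset of $(0,\infty)$. Put $\delta=\sum_k\|p_k-\bar p_k\|_{L_2}$. Every intermediate function $g$ in Algorithm 1 is bounded away from zero and infinity. By induction over the operations,
$$\|g(p)-g(\bar p)\|_{L_2}=O(\delta),\qquad\|g(p)-g(\bar p)-g'(\bar p)(p-\bar p)\|_{L_1}=O(\delta^2).$$
Indeed, integration over a coordinate and evaluation at $V=v$ are linear maps that are bounded on $L_1$, $L_2$ and $L_\infty$, as are their adjoints. Products and quotients have bounded first and second derivatives on the relevant ranges.

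The backward chain rule builds $\varphi_k$ from the intermediate functions, using these adjoints, linear combinations, products and division by intermediate functions. So $\varphi_k(\cdot\,;\bar p)$ is uniformly bounded and is Lipschitz in $\bar p$ in $L_2$.

The functional $\Theta$ is unchanged when either argument is rescaled, so $\int\varphi_k(\cdot\,;\bar p)\,\bar p_k\,d\nu=0$. We obtain the von Mises expansion
$$\Theta(p)=\Theta(\bar p)+\sum_k\int\varphi_k(\cdot\,;\bar p)\,p_k\,d\nu+O(\delta^2).$$

By Theorem 1(a), $\Theta(p)=\psi_{mRR}$ at the true densities. Take $\bar p=\hat p$. The error of the estimate from one fold is
$$\sum_k\Big\{\mathbb P_{k,\mathrm{fold}}\,\varphi_k(\cdot\,;\hat p)-\int\varphi_k(\cdot\,;\hat p)\,p_k\,d\nu\Big\}+o_{\mathbb P}(n^{-1/2}).$$
Given the other folds, replacing $\hat p$ by $p$ changes this sum by a centred term with variance $O(\delta^2/n)$. That term is $o_{\mathbb P}(n^{-1/2})$. Averaging over folds and applying the central limit theorem to the two independent samples completes the proof. ∎
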